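# The Dimension Exponent of Sign Gradient Descent: Sharp Asymptotics for Constant Steps and a Lower Bound for All Predetermined Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a function of $d$ variables that is $L$-smooth and $\mu$-strongly convex in the Euclidean norm, and let $\kappa=L/\mu$. The known guarantee for Sign Gradient Descent (SignGD) is $O(\kappa d)$ iterations per halving of the optimality gap. We study how much of the factor $d$ can be removed by steps fixed in advance. Given $\mu$, $L$ and a bound on the initial gap, a constant step halves that bound in $O(\kappa d^{1-\beta})$ iterations, where $\beta>0$ for every $\kappa$ and $\beta\sim1/\log_2\kappa$ as $\kappa\to\infty$. For large $\kappa$, we construct periodic orbits showing that this asymptotic value of $\beta$, including its leading constant, is optimal for constant steps. Also for large $\kappa$, we prove that every predetermined sequence of positive steps needs $(d/\kappa)^{1-O(1/\log\kappa)}$ iterations in the worst case. The lower bounds do not cover steps that depend on observed gradients.

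**Keywords:** Sign gradient descent · lower bounds · step-size schedules · periodic orbits · strongly convex optimization

## 1 Introduction

SignGD moves every coordinate with a nonzero partial derivative by the same amount:
$$x_{k+1}=x_k-\eta_k\operatorname{sign}(\nabla f(x_k)),\qquad \eta_k>0. \tag{1}$$
Leplat, Mayorga, Hildebrand and Gasnikov [1] analyze (1) under strong convexity and separable smoothness with constants $L_i$. With $\eta_k=\|\nabla f(x_k)\|_1/\sum_iL_i$, they obtain the contraction factor $1-\mu/\sum_iL_i$. When all $L_i$ equal $L$, the resulting iteration bound is $d$ times that of gradient descent.

For their step rule the loss is real. On $\frac\mu2\|x\|_2^2$, with $L_i=L$ and a coordinate vector as $x_0$, it gives $x_{k+1}=(1-\frac1{\kappa d})x_k$. We ask whether other steps can avoid this loss, and prove three results.

- **A smaller power of the dimension.** Under the assumptions of [1], and given a bound on the initial gap, a piecewise constant schedule needs $O(\kappa d^{1-\beta})$ iterations per halving. Here $\beta>0$ and $\beta\sim1/\log_2\kappa$ (Theorem 4.2).
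- **Sharpness for constant steps.** For large $\kappa$, SignGD with step $\eta$ has periodic orbits whose gap is at least $c_\kappa\mu\eta^2d^{2-2\bar\beta}$, with $\bar\beta\sim1/\log_2\kappa$. Consequently, the dimension exponent of the best constant step is
$$1-\frac1{\log_2\kappa}+O\Big(\frac{\log\log\kappa}{\log^2\kappa}\Big)$$
(Theorem 5.3).
- **All predetermined schedules.** For large $\kappa$, no sequence of positive steps fixed in advance has an exponent below $1-C/\log\kappa$, where $C$ is absolute (Theorem 6.4). This includes warm-up, cyclic and long-step schedules, and it applies to the best iterate.

The exponents refer to $d\to\infty$ at fixed $\kappa$. The constants in the lower bounds are large and have not been optimized.

### 1.1 Notation and Assumptions

As in [1], $\operatorname{sign}(0)=0$, while the set-valued sign has $\operatorname{Sign}(0)=[-1,1]$. Unmarked norms are Euclidean. We write $g_k=\nabla f(x_k)$, $f_k=f(x_k)$ and $\Delta_k=f_k-\min f$.

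**Assumption 1.1 (Strong convexity and separable smoothness).** The function $f$ is differentiable and $\mu$-strongly convex with $\mu>0$, and for all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\sum_iL_i(y_i-x_i)^2 .$$

Put $L=\max_iL_i$, $\kappa=L/\mu$ and $\bar d=\sum_iL_i/L\in[1,d]$. The class $\mathcal F_{\mu,L}$ consists of the functions satisfying the assumption with all $L_i=L$.

Fix $d,\mu,L$ and $G>0$. A *schedule* is a sequence of positive steps that may depend on these parameters, but not on $f$ or $x_0$. Its *halving time* is the least $N$ such that $\min_{k\le N}\Delta_k\le G/2$ whenever $f\in\mathcal F_{\mu,L}$ is defined on $\mathbb R^d$ and $\Delta_0\le G$.

## 2 Related Work

**Rates for sign descent.** The $\ell_\infty$ geometry of SignGD is developed in [2], and linear rates for scaled steps appear in [1,3]. On $\mathcal F_{\mu,L}$ these results give $O(\kappa d)$ iterations per halving. The same factor $d$ arises when the scaled sign is treated as a compressor [4].

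**Obstructions.** Two-cycles of constant-step SignGD on quadratics are well known [3,5]. On the isotropic quadratic their gap is of order $\eta^2d$, whereas the descent lemma permits order $\eta^2d^2$. Tao, Yu and Zhang [6] prove tight stationarity bounds for constant steps under $\ell_\infty$-smoothness, without convexity. Anikin et al. [7] exhibit quadratics on which a sign-based box method with geometrically shrinking radii retains a large error.

**Borrowed tools.** Our examples use the interpolation theorem of Taylor, Hendrickx and Glineur [8]. Goujaud, Taylor and Dieuleveut [9] used symmetric interpolated cycles to limit the heavy-ball method. Our upper bound iterates an inequality between tails, in the spirit of Gehring's lemma [10]. Geometric step decay is classical for subgradient methods [11]. The trimming in Section 6.1 is a discrete form of Riesz's rising-sun argument.

**Positioning.** The canonical flow of [1] leaves the velocity of a coordinate free when its partial derivative vanishes. We use this freedom to transfer the discretization error of many coordinates to progressively fewer coordinates that travel farther. To our knowledge, neither the exponent $1-\Theta(1/\log\kappa)$ nor its leading constant appears in the literature.

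## 3 From Finite Data to SignGD Trajectories

For a finite family of triples $(x_k,g_k,f_k)$, define
$$D(k,l)=f_l-f_k-\langle g_k,x_l-x_k\rangle .$$
By [8, Theorem 4], for $0<\mu<L$ these are points, gradients and values of a function in $\mathcal F_{\mu,L}$ if and only if, for all $k,l$,
$$D(k,l)\ge\frac{\frac1L\|g_l-g_k\|^2+\mu\|x_l-x_k\|^2-\frac{2\mu}L\langle g_l-g_k,x_l-x_k\rangle}{2(1-\mu/L)} .$$

**Lemma 3.1 (Interpolation).** Let $A,B\ge1$. Suppose that $\|x_l-x_k\|^2\le A\,D(k,l)$ and $\|g_l-g_k\|^2\le B\,D(k,l)$ for all $k,l$. Then a function in $\mathcal F_{1/(2A),\,2B}$ interpolates the data.

*Proof.* The inner product in the criterion equals $D(k,l)+D(l,k)\ge0$. The numerator is therefore at most $D(k,l)$, and the denominator exceeds $1$. ∎

A *relaxed trajectory* of $F$ satisfies $x_{k+1}=x_k-\eta_ks_k$ with $s_k\in\operatorname{Sign}(\nabla F(x_k))\cap\{-1,0,1\}^d$. It is an Euler scheme for the canonical flow of [1].

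**Lemma 3.2 (Realizing a selection).** Consider a relaxed trajectory consisting of finitely many distinct points, possibly closed into a cycle. There is $\psi\in C_c^\infty$ such that, for every $\epsilon>0$, it is a trajectory of (1) for $F+\epsilon\psi$, with unchanged function values.

*Proof.* Use disjoint bump functions to arrange $\psi(x_k)=0$ and $\nabla\psi(x_k)=s_k$. Then $\operatorname{sign}(\nabla F(x_k)+\epsilon s_k)=s_k$. ∎

This perturbation changes the minimum value and both curvature constants by $O(\epsilon)$.

## 4 A Smaller Power of the Dimension

Define
$$\gamma=\frac1{10+\log_2\kappa},\quad \theta=\frac{1+3\gamma}2,\quad K=\Big\lceil\frac{8\kappa}{\gamma^2}\Big\rceil,\quad \beta=\frac{\log(1/\theta)}{\log(K/\theta^2)} .$$
Then $0<\beta<1/2$, and $\beta=(1+O(\log\log\kappa/\log\kappa))/\log_2\kappa$ as $\kappa\to\infty$.

### 4.1 A Tail Inequality

Consider a constant step $\eta$. Replacing $f$ by $f(\eta\,\cdot)/(L\eta^2)$, we assume $\eta=L=1$. Assumption 1.1 gives
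$$\|g_t\|_1\le f_t-f_{t+1}+\bar d/2. \tag{2}$$
Averaging strong convexity with the inequality $D(t,l)\ge\frac12\|g_l-g_t\|^2$ of [12, Theorem 2.1.5] gives
$$D(t,l)\ge\tfrac1{4\kappa}\|x_l-x_t\|^2+\tfrac14\|g_l-g_t\|^2. \tag{3}$$

For $j\ge1$, let $\tau_j=K^{j-1}$ and $\lambda_j=8\tau_j/\gamma$. Put $Z_0(t)=\|g_t\|_1$ and
$$A_j(t)=\sum_{|g_{t,i}|\ge\lambda_j}|g_{t,i}|,\qquad Z_j(t)=A_j(t)+\frac\gamma{\lambda_j}\sum_{|g_{t,i}|<\lambda_j}g_{t,i}^2 .$$

**Lemma 4.1 (The tail almost halves).** For $j\ge1$ and $t\ge\tau_j$, we have $Z_j(t)\le\theta Z_{j-1}(t)+\frac12R_j(t)$, where
$$R_j(t)=\frac{f_{t-\tau_j}-f_t}{\tau_j}+\frac\gamma{\tau_j^2}\sum_{r=1}^{\tau_j}(f_{t-r}-f_t).$$

*Proof.* Write $\tau=\tau_j$, $\lambda=\lambda_j$ and $H_i=\min(\tau|g_{t,i}|,\kappa g_{t,i}^2)$. Let $H$ be the sum of the $H_i$ over indices with $|g_{t,i}|<\lambda$. For $|v|\le\tau$ we have $g_{t,i}v+v^2/(4\kappa)\ge-H_i$. Hence (3) gives, for $t-\tau\le l<t$,
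$$\tfrac14\|g_l-g_t\|^2\le f_l-f_t+\tau A_j+H. \tag{4}$$
If $|g_{t,i}|\ge\lambda$, then
$$g_{t,i}\operatorname{sign}(g_{l,i})\ge|g_{t,i}|-2(g_{l,i}-g_{t,i})^2/\lambda,$$
because different signs force $|g_{l,i}-g_{t,i}|\ge|g_{t,i}|$. Since $x_{t-\tau}-x_t=\sum_{l=t-\tau}^{t-1}\operatorname{sign}(g_l)$, another use of (3) yields
$$f_{t-\tau}-f_t\ge\tau A_j-H-\frac2\lambda\sum_{l=t-\tau}^{t-1}\|g_l-g_t\|^2 .$$
Substituting (4), we get $(1-\gamma)A_j-(1+\gamma)H/\tau\le R_j$.

For $j\ge2$ we have $\kappa/\tau_j\le\gamma/\lambda_{j-1}$, and always $1/K\le\gamma$. Comparing coordinate by coordinate gives $H/\tau\le Z_{j-1}-A_j$ and $Z_j-A_j\le\gamma Z_{j-1}$; both are immediate for $j=1$. The first implies $2A_j\le(1+\gamma)Z_{j-1}+R_j$, and the second completes the proof. ∎

### 4.2 Error Floor and Linear Convergence

**Theorem 4.2 (Improved rate).** Under Assumption 1.1, let $\hat d=\bar d^{\,1-\beta}$. SignGD with constant step $\eta$ satisfies
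$$\limsup_k\Delta_k\le9\kappa L\eta^2\hat d^{\,2}.$$
If $\Delta_0\le G$ and $\eta=\sqrt{G/(18\kappa L)}/\hat d$, then $\Delta_k\le G/2$ for all $k\ge20\kappa\hat d$. Dividing this step by $\sqrt2$ every $\lceil20\kappa\hat d\rceil$ iterations therefore reaches a gap of at most $\varepsilon<G$ within $\lceil20\kappa\hat d\rceil\lceil\log_2(G/\varepsilon)\rceil$ iterations.

*Proof.* Normalize as above. Let $J\ge0$ be the largest integer with $(K/\theta^2)^J\le\bar d$, and put $\tau=K^J$. The definition of $\beta$ gives
$$\theta^J\bar d\le2\hat d,\qquad \tau\bar d\le\hat d^{\,2},\qquad \tau\le\hat d .$$
For $J\ge1$,
$$\|g_t\|\le A_J+\sqrt{(\lambda_J/\gamma)(Z_J-A_J)}\le Z_J+\frac{\lambda_J}{4\gamma}\le Z_J+\hat d .$$
The resulting bound also holds for $J=0$. Lemma 4.1 and (2) now give, for $t\ge\tau$,
$$\|g_t\|-2\hat d\le\theta^J(f_t-f_{t+1})+\tfrac12\sum_{j=1}^J\theta^{J-j}R_j(t).$$

The right side is a fixed nonnegative combination of $f_t-f_{t+1}$ and the quotients $(f_{t-r}-f_t)/r$ with $r\le\tau$. Its total weight $c$ lies in $(0,3]$. Summed over $\tau\le t<n$, each of these terms telescopes to an average of values $f_l$ with $l\le\tau$, minus an average with $n-\tau\le l\le n$. By (2), one step raises $f$ by at most $\bar d/2$. Thus, for $n\ge\tau$,
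$$\sum_{t=\tau}^{n-1}\big(\|g_t\|-2\hat d\big)\le c\big(f_0-f_n+\hat d^{\,2}\big). \tag{5}$$
Any iterate can serve as the starting point in (5).

Put $E=8\kappa\hat d^{\,2}$. If $\Delta_t>E$, strong convexity gives $\|g_t\|\ge4\hat d$. So if $\Delta_t>E$ for all $t\le n$, then
$$2\hat d\,(n-\tau)\le3(\Delta_0-E+\hat d^{\,2}).$$
The gap therefore falls to at most $E$ in finite time. It does so by iteration $20\kappa\hat d$ if $\Delta_0\le18\kappa\hat d^{\,2}$.

For any later iterate, restart the count at the most recent iterate with gap at most $E$. Use (2) if at most $\tau$ steps have passed, and (5) otherwise. In both cases the gap is at most $E+\hat d^{\,2}\le9\kappa\hat d^{\,2}$. Undoing the normalization proves the theorem. ∎

**Interpretation.** A large partial derivative tends to have kept its sign for many steps. If the objective has not decreased, smaller partial derivatives must have offset this progress. On average, the gradient mass above a threshold therefore almost halves whenever the threshold grows by a factor of about $\kappa$. The next section shows that this tradeoff is attained.

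## 5 Periodic Orbits with the Matching Exponent

Take $\eta=1$, and let $b$ be a large multiple of $4$. All $O(\cdot)$ constants in this section are absolute.

### 5.1 Tents and Staircases

Let $a$ and $\Pi$ be powers of $b$ with $a\ge1$ and $\Pi/a\ge b^2$. We use two $\Pi$-periodic paths $y$ with slopes $\pm1$.

- The *tent* is $y(t)=-\operatorname{dist}(t,\Pi\mathbb Z)$. All its peaks are marked.
- The *staircase* is even. On $[0,\Pi/2]$ it repeatedly rises for time $(b-3)a$ and falls for time $3a$. Its peaks in $[\Pi/4,\Pi/2]+\Pi\mathbb Z$ are marked.

Let $\nu$ be the proportion of marked points in $a\mathbb Z$. It is $a/\Pi$ for a tent and $1/(4b)$ for a staircase. With $h(u)=(1-|u-1|)_+$, define the *load*
$$\pi(t)=\nu^{-1}\sum_{\xi\text{ marked}}h\big((t-\xi+1)/a\big).$$
An integer time has positive load only if it equals $\xi+e$, with $\xi$ marked and $0\le e\le2(a-1)$. The path falls during the next step.

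A *bank* consists of the $\Pi/a$ translates of $(y,\pi)$ by multiples of $a$. Write $\mathbb E$ for the average over these translates. The integer translates of $h$ sum to one, so
$$\mathbb E\,\pi(t)=1,\qquad \mathbb E\big(\pi(t+\tau)-\pi(t)\big)^2\le\tfrac2\nu\min(1,|\tau|/a). \tag{6}$$
For integers $t$ and $\tau\ne0$, put $\sigma=\operatorname{sign}\tau$ and
$$S=|\tau|^{-1}\,\mathbb E\big[\pi(t)\big(y(t)-y(t+\tau)\big)\big].$$

**Lemma 5.1 (One bank).**

1. Always $S\ge-\min(1,\Pi/|\tau|)$.
2. If $|\tau|\le a$, then $S\ge\sigma$. For a tent this holds whenever $|\tau|\le\Pi/4$.
3. For a tent and $b(a-1)\le|\tau|\le\Pi/2$, we have $S\ge1-4/b$.
4. For a staircase and $b(a-1)\le|\tau|\le\Pi/4$, we have $S\ge-\sigma-10/b$.

*Proof.* The number $|\tau|S$ is a weighted average of differences $y(\xi+e)-y(\xi+e+\tau)$. Part 1 follows because $y$ is $1$-Lipschitz and periodic. It also gives part 2 for $\tau<0$ and part 4 for $\tau>0$. In the remaining case of part 2, the path falls throughout the interval.

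In part 3, each difference is at least $|\tau|-2e$. In part 4 with $\tau<0$, the interval lies in $[0,\Pi/2]$ modulo $\Pi$, and the path falls for a total time of at most $e+3|\tau|/b$. Each difference is then at least $|\tau|-2e-6|\tau|/b$. In both parts, $2e\le4|\tau|/b$. ∎

### 5.2 Balancing the Scales

Let $\rho=C_1/b\le1$, where the absolute constant $C_1$ is chosen below. Define $q$ by $q^b=2+\rho$, and set $\Gamma_i=\sum_{j>i}q^{-j}$. Then $b/2\le q^i\Gamma_i\le2b$. For $m\ge1$, take the following banks, each with a *mass* $M$.

| Type | Indices | $a$ | $\Pi$ | $M$ |
|---|---|---|---|---|
| staircase | $2-b\le j\le m$ | $b^{\max(j,0)}$ | $b^{\min(j+b,\,m+2)}$ | $q^{-j}$ |
| tent | $2-b/2\le j\le m$ | $b^{\max(j,0)}$ | $b^{\min(j+b/2,\,m+4)}$ | $\rho q^{-j}$ |
| final tent | one bank | $b^m$ | $b^{m+4}$ | $(1+\rho)\Gamma_m$ |

Their common period is $b^{m+4}$. Let $\omega(\tau)=\sum M\min(|\tau|,\Pi)$, summed over all banks.

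**Lemma 5.2 (Positivity at every lag).** There are absolute constants $C_1,C_2$ such that, for all $t$ and $1\le|\tau|\le b^{m+4}/2$,
$$|\tau|\sum MS\ge\frac{\omega(\tau)}{C_2b}.$$

*Proof.* First let $b^i\le|\tau|<b^{i+1}$ with $i\le m$. We apply Lemma 5.1 to four groups of banks.

- The banks with $j>i$ and the final tent have total mass $(1+\rho)\Gamma_i$, and $S\ge\sigma$.
- The staircases with $i+2-b\le j<i$ have total mass $(q^b-1)\Gamma_i-O(q^{-i})$, and $S\ge-\sigma-10/b$.
- The tents with $i+2-b/2\le j<i$ have total mass $\rho(q^{b/2}-1)\Gamma_i-O(q^{-i})$, and $S\ge1-4/b$.
- The remaining banks have $j=i$ or $\Pi\le b^{i+1}$. By part 1 and a geometric sum with ratio $q/b$, they contribute at least $-O(q^{-i})$.

Since $q^b-1=1+\rho$, the main terms containing $\sigma$ cancel. This leaves
$$\sum MS\ge\rho(q^{b/2}-1)\Gamma_i-O(q^{-i}). \tag{7}$$

Now let $|\tau|\ge b^{m+1}$, and set $i=m$. The final tent and the tents with $j\ge m+4-b/2$ have $S\ge1-4/b$. The staircases with $j>m-b$ have $S\ge-1$, and their total mass $(q^b-1)\Gamma_m$ equals that of the final tent. All other banks contribute at least $-O(q^{-m})$ by part 1. So (7) holds again.

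The main term in (7) is at least $C_1q^{-i}/5$. Choose $C_1$ so that $\sum MS\ge q^{-i}$.

Finally, the banks with $j\ge i-b$ and the final tent have total mass $O(bq^{-i})$. The others contribute $O(q^{-i}|\tau|)$ to $\omega(\tau)$. Hence $\omega(\tau)=O(bq^{-i}|\tau|)$. ∎

### 5.3 The Lower Bound for Constant Steps

**Theorem 5.3 (Sharpness for constant steps).** For every sufficiently large $\kappa$, there are $c_\kappa>0$ and
$$\bar\beta=\frac{1+O(\log\log\kappa/\log\kappa)}{\log_2\kappa}$$
such that the following hold for all $d\ge1$ and $\eta>0$.

1. For some $f\in\mathcal F_{\mu,L}$ on $\mathbb R^d$, SignGD with step $\eta$ has a periodic orbit on which no partial derivative vanishes and $\Delta_k=\Delta_0\ge c_\kappa\mu\eta^2d^{2-2\bar\beta}$.
2. For every $G>0$, the halving time of the constant step $\eta$ is at least $c_\kappa d^{1-\bar\beta}$.

*Proof.* Let $b$ be the largest multiple of $4$ with $b^{b+4}\le\kappa$, and put $\bar\beta=\log q/\log(qb)$. The stated asymptotics follow from $\log\kappa=(1+O(1/b))\,b\log b$ and $b\log_2q=1+O(1/b)$.

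Set $W=b^{b+4}(qb)^m/\rho$. Give each bank $n$ coordinates, where $n$ is the least multiple of $\Pi/a$ that is at least $WM/\Pi$. Our choice of $W$ ensures $n\le2WM/\Pi$. Distribute the translates equally among these coordinates. Assign each coordinate the position $y(t)$ and partial derivative $WM\pi(t)/n$, and let all function values be zero.

Then $D(t,t+\tau)=W|\tau|\sum MS$. Every bank has $\Pi/(a\nu)\le4b^{b+1}$, so with (6),
$$\|x_{t+\tau}-x_t\|^2\le2W\omega(\tau),\qquad\|g_{t+\tau}-g_t\|^2\le8b^{b+1}W\omega(\tau).$$
Lemmas 5.2 and 3.1 give an interpolating function with condition number at most $64C_2^2b^{b+3}<\kappa$. The points of one period are distinct because $D>0$. Rescale and apply Lemma 3.2. All selected signs are $\pm1$, so no partial derivative vanishes on the resulting cycle.

This cycle has dimension at most $C_\kappa(qb)^m$. Its constant gap $G_m$ satisfies
$$\mu\eta^2b^{2m}/8\le G_m\le C_\kappa\mu\eta^2b^{2m}. \tag{8}$$
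The lower bound holds because the final tent gives the orbit diameter at least $\eta b^m$. The upper bound follows from strong convexity and the estimate $\|g_t\|^2\le\sum WM\Pi/\nu\le C_\kappa b^{2m}$, valid before rescaling. For $m=0$, use the two-cycle $\pm\eta/2$ of $\mu x^2/2$, which also satisfies (8).

For part 1, take the largest $m$ whose cycle fits in $\mathbb R^d$, and fill the other coordinates with two-cycles. Then $b^m\ge c_\kappa d^{1-\bar\beta}$, and (8) applies.

For part 2, suppose the halving time is finite. If $G<G_0$, then $\mu x^2/2$ has a two-cycle starting at gap $G$ whose other gap is larger. Hence $G\ge G_0$. Take the largest $m$ with $G_m\le G$. By (8), $G/G_m\le C_\kappa$.

A direct sum of $\lfloor G/G_m\rfloor$ copies of this cycle has constant gap in $(G/2,G]$, so it cannot fit in $\mathbb R^d$. Thus $d\le C_\kappa(qb)^m$, and (8) gives $\sqrt{G/\mu}/\eta\ge c_\kappa d^{1-\bar\beta}$. On $\mu x^2/2$, reducing the gap from $G$ to $G/2$ takes at least $(\sqrt2-1)\sqrt{G/\mu}/\eta$ steps. ∎

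We next allow the step lengths to vary.

## 6 Arbitrary Predetermined Schedules

An irregular schedule creates two difficulties. A run of tiny steps follows the flow and dissipates energy, while a long step throws loaded coordinates far away. We avoid both on a tree of time intervals. Auxiliary symbols are defined afresh in this section.

Fix $\eta_0,\dots,\eta_{N-1}>0$, and put $t_k=\sum_{l<k}\eta_l$. Let $T>0$ be such that $(T,4T]$ contains $n\ge1$ of these times. We first build a relaxed trajectory that starts at a minimizer and has a gap of order at least $T^2$ whenever $t_k\in(2T,4T]$.

Keep the times $t_k\le4T$, rescale them by $t\mapsto(t-T)/(8T)$, and append the time $1$. Call these *grid times*, and call the intervals between consecutive ones *steps*.

We use a small absolute constant $\delta$ with $1/\delta$ an integer, and put $\Lambda=1+2/\delta^2$ and $q=384$. Constants in $O(\delta)$ are independent of $\delta$, while $C$ may depend on $\delta$. The integer $b$ is large in terms of $\delta$.

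### 6.1 A Tree of Time Cells

A cell of depth $j$ is a $b$-adic interval of length $\ell_j=b^{-j}$. The root is $[0,1]$. A node is a *leaf* if its interior contains no grid time, and is *internal* otherwise.

Let $v$ be internal of depth $j$, with $\#v$ interior grid times. One of its $b$ subcells is *bad* if it has an interior grid time and either

- it has more than $\#v/(\delta^2b)$ interior grid times, or
- its interior meets a step longer than $\ell_{j+1}/\delta^2$.

At most $\delta^2b+2$ such steps meet the interior of $v$, and each makes at most two subcells bad. So there are at most $4\delta^2b$ bad subcells.

Delete the longest initial run of subcells whose proportion of bad cells is at least $\delta$, and likewise the longest such final run. Either run may be empty, and each has at most $4\delta b$ cells. By maximality, every initial or final run of the remaining block $[\alpha_1,\alpha_2]$ has a proportion of bad cells below $\delta$.

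The *children* of $v$ are the cells of this block that are not bad. Their number is $p\ge(1-9\delta)b$. Since $\#v\le n(\delta^2b)^{-j}$, internal nodes have depth at most $\log n/\log(\delta^2b)$.

For a cell $v$, let $\chi_v$ rise linearly from $0$ to $1$ across $v$ and be constant on either side. Define the *progress* $u_v=\chi_v$ for a leaf. For an internal node, put
$$U_v=\sum_{c\text{ child of }v}u_c,\qquad u_v=U_v/p .$$
Each $u_v$ is continuous and nondecreasing, and equals $\chi_v$ outside the interior of $v$. Since $|U_v-b\chi_v|\le b-p+1$, we have $|u_v-\chi_v|\le20\delta$ at every depth.

Until the end of Section 6.2, fix an internal node $v$ and measure time in units of $\ell_{j+1}$. Write $U=U_v$ and $V=\min(U,p-U)$. Let $\bar t$ be the projection of $t$ onto the closure of $\{0<U<p\}$, and set
$$a=\frac{\alpha_2-\alpha_1}p\in[1,1+2\delta],\qquad e(t)=\bar t-\alpha_1-aU(t).$$

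**Lemma 6.1 (Progress follows time).** If $t'\le t$, then $t-t'\ge U(t)-U(t')-40\delta$. Moreover, $|e|\le O(\delta)(1+V)$.

*Proof.* At each time at most one child has $u_c\ne\chi_c$. Thus $U$ is within $20\delta$ of the $1$-Lipschitz function $\sum_c\chi_c$, which proves the first claim.

The cells whose interiors meet $[\alpha_1,\bar t\,]$ include at most $U+1$ children, and hence at most $2\delta(U+1)$ bad cells. This gives $|e|\le O(\delta)(1+U)$. The same argument from the right gives $|e|\le O(\delta)(1+p-U)$. ∎

### 6.2 The Coordinates of One Node

The *lifetime* $[t^-,t^+]$ of $v$ runs from the last grid time with $U=0$ to the first with $U=p$. It lies in the union of the steps meeting the interior of $v$, so its length is at most $\Lambda b$ in the present units. Let $\tilde t$ be the projection of $t$ onto the lifetime. Put $m=\min(1,V)$ and $\epsilon=1/(32\Lambda^2b^2)$.

The node has the following paths and loads, where $h$ is the hat function of Section 5.1.

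- For $r=-1,\dots,p/\delta-1$, let $\xi_r$ be the first grid time with $U>\max(r\delta,0)$. The path $y_r=-|\tilde t-\xi_r|$ has load $m\,h(U/\delta-r)$. These loads sum to $m$.
- One further path $w=t^+-\tilde t$ has load $\epsilon mw$.

The function value of the node is
$$\phi=V/8-me+\epsilon mw^2/2 .$$
Each path has slope $-1$, $0$ or $1$ on every step, and falls on a step that begins with positive load. The load vector $\pi$ satisfies $\|\pi\|_1\le2$.

Fix grid times $t,t'$, and use primes for values at $t'$. Let $D_v$ be the quantity $D(t,t')$ for these data, with loads in the role of gradients. Put $\hat m=\max(m,m')$. For any node, let $\rho_v=\operatorname{dist}(u_v-u_v',\mathbb Z)$. Leaves have $\rho_v=0$.

**Lemma 6.2 (One node).** For sufficiently small $\delta$,
$$D_v\ge\frac p{32}\rho_v-3\sum_{c\text{ child of }v}\rho_c+\frac\epsilon2\hat m(w-w')^2,$$
$$\|\pi-\pi'\|^2\le Cp\rho_v+2\epsilon^2\hat m(w-w')^2 .$$

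*Proof.* Put $z=U-U'$. The number $p\rho_v$ is the distance between $U$ and $U'$ on a circle of length $p$. Therefore
$$p\rho_v=\min(|z|,V+V')\ge|V-V'|\ge|m-m'| .$$
If $y_r$ is loaded at $t$, then $\xi_r\le t$ and $U(\xi_r)>U-2\delta$. By Lemma 6.1,
$$y_r-y_r'\ge(\bar t'-t)+2(\xi_r-\bar t')_+\ge e'-e+\Psi(z),$$
where $\Psi(z)=-az+2(z-42\delta)_+$. Thus the paths $y_r$ and the value $V/8-me$ contribute at least
$$\tfrac18(V'-V)+(m-m')e'+m\Psi(z) \tag{9}$$
to $D_v$.

If $m\ne m'$, then $V'\le1+|V-V'|$. Since $|m-m'|\le\min(1,|V-V'|)$, Lemma 6.1 bounds the middle term of (9) in absolute value by $O(\delta)|V-V'|$. Choose $\delta$ so that this is at most $|V-V'|/16$, and so that $\Psi(z)\ge|z|/2$ whenever $|z|\ge1/2$. There are three cases.

- If $|z|\ge1/2$ and $m=1$, then (9) is at least $5|z|/16$.
- If $|z|\ge1/2$ and $m=V<1$, then (9) is at least $(V+V')/16$.
- If $|z|<1/2$, then $|z|=p\rho_v=\sum_c\rho_c$, and (9) is at least $-(2+\frac3{16})|z|$.

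In every case, (9) is at least $p\rho_v/16-3\sum_c\rho_c$. The remaining contribution to $D_v$ is
$$\tfrac\epsilon2\big[m(w-w')^2+(m'-m)w'^2\big]\ge\tfrac\epsilon2\hat m(w-w')^2-\epsilon\Lambda^2b^2|m-m'| .$$
The subtracted term is at most $p\rho_v/32$, which proves the first inequality.

The loads of the $y_r$ change in $\ell_1$ norm by at most $\min(C|z|,m+m')\le\min(Cp\rho_v,2)$. The last load changes by at most $|m-m'|+\epsilon\hat m|w-w'|$. Squaring proves the second inequality. ∎

### 6.3 Sharing Coordinates

Return to the time units of the root. Put $n_j=(qb)^j$ and $E_j=n_j\ell_j^2=(q/b)^j$. For an internal node of depth $j$, multiply its paths by $\ell_{j+1}$ and its loads by $\ell_j$, and take $n_j$ copies of each. Multiply $\phi$ by $E_j/b$. This multiplies $D_v$ by $E_j/b$.

Number the internal nodes of each depth from left to right. Nodes of the same depth whose numbers agree modulo $3b$ use the same coordinates. Their lifetimes are disjoint because $b$ is large.

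Each coordinate starts at zero and follows the increments of its assigned paths. Before each lifetime, negate both the path and its load if necessary, so that the net increment does not have the same sign as the current position. Positions at depth $j$ then remain in $[-2\Lambda\ell_j,2\Lambda\ell_j]$. The total gradient and function value are the sums over all nodes. The dimension is at most
$$Cb^2\sum_{j\le\log n/\log(\delta^2b)}n_j\le b^3n^{1+C/\log b}. \tag{10}$$

**Proposition 6.3 (Escape from a minimizer).** In a dimension bounded by (10), there is $F_T\in\mathcal F_{1,b^4}$ with $F_T(0)=\min F_T=0$ and the following property. Some relaxed trajectory with the given steps starts at $0$ and satisfies $F_T(x_k)\ge4t_k^2$ whenever $t_k\in(2T,4T]$.

*Proof.* Fix distinct grid times $t,t'\le3/8$. Let $\tau_v$ be the length of the part of the lifetime of $v$ that lies between them. Write $j(v)$ for the depth of $v$, and put
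$$P=\sum_vE_{j(v)}\rho_v,\qquad Q=\sum_vn_{j(v)}\hat m_v\tau_v^2,$$
with sums over internal nodes.

Since $p\ge b/2$ and $3E_j/b=E_{j+1}/128$, the negative term in Lemma 6.2 uses at most half of the positive terms of the children. Hence the scaled $D_v$ sum to at least $P/128+Q/(Cb)$. At most one node per depth is loaded at a given time, so the lemma also gives
$$\|g-g'\|^2\le C(bP+Q). \tag{11}$$

*Crossed nodes.* Call a node *crossed* if $|u_v-u_v'|\ge1/2$. The root is not crossed, because its progress at both times is at most $3/8+20\delta$. Let $j^*$ be the least depth of a crossed node. If there is none, put $j^*=\infty$ and $E_\infty=0$. The parent of a crossed node of depth $j^*$ has $\rho\ge1/(2b)$, so
$$E_{j^*}\le2qP. \tag{12}$$

*Shared coordinates.* At each depth, the internal nodes with $\tau_v>0$ are consecutive. All of them have $|u_v-u_v'|=1$, except at most two whose interiors contain $t$ or $t'$. At depth $j^*-1$, at most two nodes have $u_v\ne u_v'$. Thus each depth $j\le j^*$ has at most $2b+2$ nodes with $\tau_v>0$, and these use disjoint coordinates.

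At a depth $j>j^*$, the gradient has $\ell_1$ norm at most $2q^j$. Sharing therefore changes $D(t,t')$ by at most $10\Lambda E_j$. By (12), these errors total at most $CP/b$. For large $b$ we obtain
$$D(t,t')\ge P/256+Q/(Cb). \tag{13}$$

*Displacement.* Depths $j\ge j^*$ contribute at most $Cb^2\sum_{j\ge j^*}E_j\le Cb^2P$ to $\|x-x'\|^2$. The other depths contribute at most $Cb\,\Sigma$, where $\Sigma$ is the sum of $n_{j(v)}\tau_v^2$ over all uncrossed internal nodes.

The terms of $\Sigma$ with $\hat m_v\ge1/2$ total at most $2Q$. For any other nonzero term, $U_v$ and $U_v'$ are both below $1/2$ or both above $p-1/2$. Let $c$ be the first or last child, respectively. It is uncrossed. It is also internal, because $\tau_v>0$ forces $u_c$ or $u_c'$ to be non-integer. Finally $\tau_c=\tau_v$, so the term of $v$ is $1/(qb)$ times the term of $c$. Hence $\Sigma\le2Q+\Sigma/2$, and
$$\|x-x'\|^2\le C(b^2P+bQ). \tag{14}$$

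*Interpolation.* By (11), (13) and (14), Lemma 3.1 applies with $A=Cb^2$ and $B=Cb$. At the first grid time, the position, gradient and value all vanish. At a grid time in $(1/8,3/8]$, the progress of the root is at least $1/10$, so (13) gives a value of at least $1/2560$.

Multiply the interpolating function by $2A$. For large $b$ it then belongs to $\mathcal F_{1,b^4}$, and these values are at least $1$. Restoring the original time scale multiplies positions by $8T$ and values by $64T^2\ge4t_k^2$. After the last time $t_k\le4T$, continue with (1). ∎

### 6.4 The Lower Bound

**Theorem 6.4 (All predetermined schedules).** There are absolute constants $\kappa_0$ and $C$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $G>0$, $N\ge1$ and $d\ge\kappa N^{1+C/\log\kappa}$. For any positive steps $\eta_0,\dots,\eta_{N-1}$, there are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^d$ and $x_0$ such that the iterates (1) satisfy
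$$\Delta_0\le G,\qquad\Delta_k>G/2\quad(0\le k\le N).$$
In particular, for $d\ge\kappa$, every schedule has halving time at least $(d/\kappa)^{1-C/\log\kappa}$.

*Proof.* Take $b=\lfloor\kappa^{1/5}\rfloor$. Apply Proposition 6.3 to every $T=2^i$, $i\in\mathbb Z$, for which $(2T,4T]$ contains some $t_k$. The corresponding counts $n$ sum to at most $2N$. The direct sum $F$ of these functions therefore has dimension at most $b^3(2N)^{1+C/\log b}$.

Add variables $\zeta\in\mathbb R$ and $c\in\mathbb R^N$, and consider
$$2\mu F+\mu\zeta^2+\mu\|c\|^2 .$$
This function belongs to $\mathcal F_{2\mu,\,2\mu b^4}$, and $2b^4<\kappa$. It fits in $\mathbb R^d$ for suitable $C$ and $\kappa_0$. Any unused coordinates receive the same quadratic as $\zeta$ and stay at zero.

Start $\zeta$ at $R$, where $\mu R^2=0.9G$. Keep $c_l$ at zero until step $l$, select the sign $1$ at that step, and follow (1) afterwards. This makes the points of the relaxed trajectory distinct. The initial gap is $0.9G$, and every later gap is at least
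$$\mu\big[(R-t_k)_+^2+8t_k^2\big]\ge\tfrac89\mu R^2=0.8G .$$
Lemma 3.2, with a sufficiently small perturbation, completes the proof. ∎

**Scope.** This construction uses the convention $\operatorname{sign}(0)=0$ to keep idle coordinates at rest. The cycles in part 1 of Theorem 5.3 do not depend on that convention.

**Comparison with face restrictions.** Let $A_r$ be the sum of the $r$ largest magnitudes $|g_i|$. The $r$th largest is at most $A_r/r$, which gives the standard estimate $\|g\|^2\le(1+\ln d)\max_rA_r^2/r$. On the maximizing face, the mass-aware step of [1] decreases $f$ by at least $A_r^2/(2rL)$. It therefore halves the gap in $O(\kappa(1+\ln d))$ iterations. For fixed large $\kappa$, Theorem 6.4 shows that no predetermined schedule of full sign steps approaches this dependence on $d$.

## 7 Conclusions

The factor $d$ in the SignGD rate can be replaced by a smaller power at every condition number. For large $\kappa$, the best exponent over predetermined schedules is $1-\Theta(1/\log\kappa)$. Over constant steps it is $1-(1+o(1))/\log_2\kappa$, and the same asymptotic exponent governs the square root of the worst-case error floor. The gain over $d$ becomes substantial only when $d$ exceeds a high power of $\kappa$.

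Two questions remain open. We do not know whether an irregular schedule can improve the leading constant in the exponent. The construction of Section 6 also uses the future steps, so it does not decide whether gradient-dependent steps can achieve a substantially smaller power of $d$.
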